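# DESIGNS UNDER CONSTRAINTS WITH THREE OR MORE FACTORS: CARATHÉODORY'S BOUND FOR POLYNOMIALS IS ASYMPTOTICALLY SHARP

Claude

*Autonomous unpublished manuscript*

## PREFACE

Carathéodory's theorem bounds the number of supporting points needed for an optimal design under cost constraints. For polynomial models and costs with one factor, about half that number is enough. This paper shows that with three or more factors no fixed fraction can be saved in the worst case.

For every fixed $k\ge3$ and every compact region in $R^k$ with interior points, the bound is asymptotically attained as the degree grows. A single suitably chosen polynomial cost forces this. The same construction shows that Tchakaloff's bound for positive cubature formulas is asymptotically sharp in every fixed dimension $k\ge3$. Both results come from a nonnegative polynomial that has almost as many isolated zeros, imposing independent conditions, as it has coefficients.

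## INTRODUCTION

Each supporting point of a design is a separate experimental regime that has to be prepared. It is therefore useful to know how many regimes a restriction on costs can make necessary.

Consider the regression model

$$y_i=\vartheta^Tf(x_i)+\varepsilon_i,\qquad x_i\in X\subset R^k,$$

with $m$ parameters, $k$ factors and uncorrelated errors of equal variance. An approximate design is a probability measure $\xi$ on $X$. Its information matrix is $M(\xi)=\int ff^T\,d\xi$. Gaivoronski and Fedorov (1984) studied the problem

$$\xi^*=\operatorname{Arg}\min_\xi\Psi[M(\xi)],\qquad \int\varphi_\alpha\,d\xi\le0,\quad \alpha=1,\dots,l, \tag{1}$$

where $\varphi_\alpha=\zeta_\alpha-c_\alpha$ is a cost minus a budget. From Carathéodory's theorem they obtained the general bound of $m(m+1)/2+l+1$ supporting points. For one-factor polynomial regression, under a Chebyshev condition on the costs, they reduced it to about $m+l/2$. Reductions of this kind go back to de la Garza (1954) and now form an extensive theory (Yang 2010; Dette and Melas 2011; for several factors, Dette, Liu and Yue 2022). We ask how much of the reduction survives when $k>1$.

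Let $P_s$ be the space of real polynomials of total degree at most $s$ in $k$ variables, and put

$$L=\dim P_s=\binom{s+k}{k}.$$

Suppose that the entries of $ff^T$ and all the costs lie in $P_s$. Then (1) involves only the moments of $\xi$ up to degree $s$, and Carathéodory's theorem shows that $L$ points suffice. In numerical integration this is the bound of Tchakaloff (1957). A point and its weight supply $k+1$ free numbers, so one might hope for about $L/(k+1)$ points.

On an interval, about $L/2$ points are indeed enough. In the plane, about $3L/4$ are enough (Riener and Schweighofer 2018; di Dio and Schmüdgen 2018). The closest earlier result for general $k$ is that of di Dio and Kummer (2021). Using a sum of squares that vanishes on a grid, they showed that for $s=2d$ some measures need

$$\binom{2d+k}{k}-k\binom{d+k}{k}+\binom k2$$

points. For fixed $k$ this is asymptotically the fraction $1-k2^{-k}$ of $L$, or $5/8$ for three factors. That fraction approaches one only as the number of factors grows. To our knowledge, the limiting worst-case fraction has not been determined for any fixed $k\ge2$.

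**We prove that it equals one for every $k\ge3$.** Put

$$\epsilon_k(s)=\frac{2k^3(1+\log_2s)}{s+k}. \tag{2}$$

For $k\ge3$, large $s$, and any compact $X$ with interior points, Theorem 1 gives a design with at least $(1-\epsilon_k(s))L$ points that shares its moments up to degree $s$ with no other measure.

Theorem 2 applies this to problem (1). In polynomial regression of high degree, one suitable polynomial cost can force $(2^k-o(1))m$ supporting points. In any model, $l$ suitable moment constraints can force $(1-o(1))l$ points, in contrast with $l/2$ for one factor. Theorem 3 gives the consequences for cubature. Example 1 is an explicit trigonometric problem with the same behavior, and Example 2 shows that the condition $k\ge3$ cannot be dropped.

Several ideas in the proof have earlier sources.

- Zero sets of nonnegative polynomials are used for lower bounds by di Dio and Schmüdgen (2018) and di Dio and Kummer (2021).
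- Lemma 2 is an elementary form of the patchworking of Viro (1984) and Shustin (1998). Patchworking was applied to nonnegative polynomials in two variables by Brugallé, Degtyarev, Itenberg and Mangolte (2019). Shustin and Westenberger (2004) applied it to independent singular points without a sign condition.
- The function (3) below was suggested by entanglement witnesses with the spanning property (see Kye 2015). For $k=3$ it is a familiar function whose zeros form the diamond lattice.

## NONNEGATIVE POLYNOMIALS WITH MANY ZEROS

From here until Example 2 we assume $k\ge3$.

Let $a=(\pi/2,\pi/2,\pi/2)$ if $k=3$, and $a=(\pi/2,\dots,\pi/2,\pi/4)$ if $k\ge4$. Define

$$T(\theta)=1-\prod_{j=1}^k\cos\theta_j-\prod_{j=1}^k\cos(\theta_j-a_j), \tag{3}$$

and let $\Lambda=\{\pi v: v\in Z^k,\ \sum_j v_j\text{ is even}\}$. For a function $g$ on the torus $R^k/2\pi Z^k$, we write $\|g\|$ for its mean-square norm under the uniform distribution.

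**LEMMA 1.**

*I. The function $T$ is nonnegative. Its zero set is $\Lambda\cup(a+\Lambda)$, and its Hessian at each zero is the identity matrix.*

*II. For an integer $h\ge1$, the zero set $Z_h$ of $T(h\theta)$ on the torus has $(2h)^k$ points. Every complex function on $Z_h$ is the restriction of exactly one*

$$g(\theta)=\sum_{u\in\{-h,\dots,h-1\}^k}g_ue^{iu\cdot\theta},$$

*and*

$$\|g\|^2\le\frac{14}{(2h)^k}\sum_{z\in Z_h}|g(z)|^2. \tag{4}$$

*Proof.* I. Write $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. The first three coordinates of $a$ equal $\pi/2$. By the Cauchy–Schwarz inequality,

$$1-T\le|c_1c_2c_3|+|s_1s_2s_3|\le(c_1^2c_2^2+s_1^2s_2^2)^{1/2}=(1-c_1^2s_2^2-s_1^2c_2^2)^{1/2}\le1.$$

At a zero, therefore, either $s_1=s_2=0$ or $c_1=c_2=0$. One product in (3) then vanishes, and the other must equal one. This means $\theta\in\Lambda$ or $\theta\in a+\Lambda$.

Conversely, at each such point $z$ one product equals one and the other has at least three vanishing factors. Hence $T(z+y)=|y|^2/2+O(|y|^3)$.

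II. The group $\Gamma=h^{-1}\Lambda/2\pi Z^k$ has $2^{k-1}h^k$ elements, and $Z_h$ consists of the two cosets $\Gamma$ and $a/h+\Gamma$.

Two exponentials $e^{iu\cdot\theta}$ and $e^{iu'\cdot\theta}$ agree on $\Gamma$ exactly when $u'-u=hw$ for an integer vector $w$ whose coordinates all have the same parity. For distinct $u,u'$ in $\{-h,\dots,h-1\}^k$, this forces $w\in\{-1,1\}^k$. Every $u$ in this box has exactly one such partner $u'$.

Different pairs give orthogonal characters of $\Gamma$. The mean of $|g|^2$ over $Z_h$ is therefore

$$\frac12\sum_{\{u,u'\}}\left(|g_u+g_{u'}|^2+|g_u+e^{iw\cdot a}g_{u'}|^2\right).$$

The number $w\cdot a$ is an odd multiple of $\pi/2$ when $k=3$, and an odd multiple of $\pi/4$ when $k\ge4$. Thus $|1+e^{iw\cdot a}|\le2\cos(\pi/8)$, and the mean is at least $(1-\cos(\pi/8))\|g\|^2\ge\|g\|^2/14$. This proves (4). Restriction to $Z_h$ is then an injective linear map between spaces of equal dimension, so it is bijective. ∎

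We now pass to algebraic polynomials. For a finite set $A\subset Z_+^k$, let $P(A)$ be the span of the monomials $x^u$, $u\in A$, and put

$$W_A(x)=\sum_{u\in A}|x^u|.$$

Let $R_*^k$ be the set of points with no zero coordinate. We say that $A$ *carries $n$ points* if there are $F\in P(A)$ and distinct $z_1,\dots,z_n\in R_*^k$ with the following properties:

(i) $F(z_i)=0$, and the Hessian of $F$ at $z_i$ is positive definite.

(ii) For every neighborhood $U$ of $\{z_1,\dots,z_n\}$ there is $c>0$ such that $F\ge cW_A$ on $R^k\setminus U$.

(iii) There are $I_1,\dots,I_n\in P(A)$ with $I_j(z_i)=\delta_{ij}$.

In particular, $F\ge0$ on $R^k$.

The box $\{0,\dots,2h\}^k$ carries $(2h)^k$ points. To see this, choose $\omega$ different modulo $\pi$ from all coordinates of the points of $Z_h$. Substitute $\theta_j=\omega+2\arctan x_j$ and put

$$F(x)=T(h\theta)\prod_j(1+x_j^2)^h.$$

In one variable, for $|u|\le h$,

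$$e^{iu\theta}(1+x^2)^h=e^{iu\omega}(1+ix)^{h+u}(1-ix)^{h-u}.$$

So $F$ is a polynomial of degree at most $2h$ in each variable. By the choice of $\omega$, all points of $Z_h$ correspond to points of $R_*^k$. Properties (i) and (iii) follow from Lemma 1, on taking real parts of the interpolants. Property (ii) holds because $T(h\theta)$ is bounded away from zero outside any neighborhood of $Z_h$, and $\prod_j(1+x_j^2)^h\ge|x^u|$ for every $u$ in the box.

A translate of the box by $v\in2Z_+^k$ also carries $(2h)^k$ points. It suffices to multiply $F$ and the $I_j$ by $x^v$ and to renormalize the $I_j$.

**LEMMA 2.** *Let $A'$ and $A''$ carry $n'$ and $n''$ points. Suppose that, for some index $j$ and some real $\kappa$, we have $u_j<\kappa<v_j$ for all $u\in A'$ and $v\in A''$. Then $A'\cup A''$ carries $n'+n''$ points.*

*Proof.* We may take $j=1$. Primes distinguish the objects belonging to the two sets.

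Around the points $z_i'$ choose disjoint closed balls $B_i'\subset R_*^k$, so small that on $B_i'$ the Hessian of $F'$ is positive definite and

$$\sum_j|I_j'(x)-\delta_{ij}|\le\tfrac12. \tag{5}$$

Choose balls $B_i''$ in the same way. For $\alpha=(\alpha',\alpha'')\in[-\rho,\rho]^{n'+n''}$ put

$$G'=F'+\sum_j\alpha_j'I_j',\qquad G''=F''+\sum_j\alpha_j''I_j''.$$

Each $|I_j'|$ is at most a constant times $W_{A'}$. By (ii), we can fix $\rho>0$ and $c>0$ so that for all $\alpha$ in the cube:

- $G'$ has positive definite Hessian on every $B_i'$;
- $G'\ge cW_{A'}$ outside the interiors of these balls;
- the corresponding statements hold for $G''$.

For $t>0$ let $\sigma x=(tx_1,x_2,\dots,x_k)$, and define

$$H(x)=G'(x)+t^{-\kappa}G''(\sigma x).$$

The rescaled form of this polynomial is

$$\tilde H(y)=t^\kappa H(\sigma^{-1}y)=G''(y)+t^\kappa G'(\sigma^{-1}y).$$

In both formulas, every monomial of the last term carries a positive power of $t$. Hence, as $t\to0$, the coefficients of $H$ tend to those of $G'$ and the coefficients of $\tilde H$ tend to those of $G''$, uniformly in $\alpha$.

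Consider the continuous functions

$$\mu_i'(\alpha)=\min_{B_i'}H,\qquad \mu_i''(\alpha)=\min_{B_i''}\tilde H.$$

If $\alpha_i'=\rho$, then (5) gives $G'\ge\rho/2$ on $B_i'$. If $\alpha_i'=-\rho$, then $G'(z_i')=-\rho$. The same holds for $G''$. So for small $t$ each of these functions is positive on the face of the cube where its own coordinate is $\rho$, and negative on the opposite face. By the Poincaré–Miranda theorem, continuous functions with this sign pattern have a common zero $\alpha$ in the cube. Fix such an $\alpha$.

For small $t$ the convex sets $B_i'$ and $\sigma^{-1}B_j''$ are pairwise disjoint, and $H$ has positive definite Hessian on each of them. Outside their interiors,

$$H(x)\ge cW_{A'}(x)+ct^{-\kappa}W_{A''}(\sigma x)\ge c_tW_{A'\cup A''}(x),\qquad c_t>0.$$

On each of the sets, $H$ is strictly convex, has minimum zero, and is positive on the boundary. It thus has exactly one zero there, at an interior point. This gives (i), and (ii) follows by compactness of the sets.

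For (iii), evaluate the polynomials $I_j'(x)$ and $t^{-\kappa}I_j''(\sigma x)$ at the new zeros, using one row for each zero. Multiply by $t^\kappa$ the rows of the zeros lying in the sets $\sigma^{-1}B_i''$. By (5), the two diagonal blocks differ from identity matrices by at most $1/2$ in the row-sum norm. The other two blocks tend to zero with $t$. Hence the matrix is invertible for small $t$. ∎

A *dyadic cube* of side $b$ is a set $bv+\{0,\dots,b-1\}^k$, where $b\in\{1,2,4,\dots\}$ and $v\in Z_+^k$.

**LEMMA 3.** *The union of finitely many disjoint dyadic cubes, with sides $b_i\ge4$, contains a set that carries $\sum_i(b_i-2)^k$ points and includes the lowest corner of every cube.*

*Proof.* For one cube, take the box $bv+\{0,\dots,b-2\}^k$.

For two or more cubes, consider the smallest dyadic cube containing all of them. Each given cube lies in one of its $2^k$ children, and at least two children are occupied. One of its middle hyperplanes therefore divides the family into two nonempty parts without cutting any member. Apply induction and Lemma 2. ∎

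**LEMMA 4.** *Let $A$ carry the points $z_1,\dots,z_n$ and contain a vector $v\in2Z_+^k$. Let $\xi$ put positive weights $p_i$ on these points. Then there are disjoint open balls $U_i\ni z_i$, with closures in $R_*^k$, and polynomials $R_i\in P(A)$ such that*

$$R_i\le0\ \text{ outside }U_i,\qquad \int R_i\,d\xi>0. \tag{6}$$

*Proof.* Choose $\delta>0$ with $\delta\int x^v\,d\xi<\min_ip_i$. Choose the balls so small that $|I_i|\le\delta x^v$ on $U_j$ whenever $j\ne i$. By (ii) there is $C>0$ such that $|I_i|\le CF$ outside all the balls. Then $R_i=I_i-\delta x^v-CF$ satisfies (6). ∎

**THEOREM 1.** *Let $k\ge3$, let $X\subset R^k$ have interior points, and let $s\ge1$ be an integer with $\epsilon_k(s)<1$. There is a polynomial $F\in P_s$, nonnegative on $R^k$, whose real zero set consists of interior points $z_1,\dots,z_n$ of $X$, where*

$$n\ge(1-\epsilon_k(s))\binom{s+k}{k}. \tag{7}$$

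*Arbitrary values at these points can be interpolated from $P_s$. Moreover, for every design $\xi$ with positive weights on exactly these points:*

*I. No other positive measure on $R^k$ has the same moments up to degree $s$.*

*II. Every positive measure on $R^k$ whose moments up to degree $s$ are sufficiently close to those of $\xi$ has at least $n$ supporting points.*

*Proof.* Write $|u|=\sum_ju_j$. The set $S=\{u\in Z_+^k:|u|\le s\}$ has $L$ elements and is partitioned by its maximal dyadic cubes. The assumption $\epsilon_k(s)<1$ implies $s\ge3k$, so the cube containing the origin has side at least four.

Apply Lemma 3 to the cubes of side at least four. We obtain a set $A\subset S$, containing $0$, that carries $n$ points. For $b\ge4$ we have $(b-2)^k\ge b^k-2kb^{k-1}$, and for $b=1,2$ the right side is negative. Therefore

$$n\ge L-2k\sum b^{k-1}, \tag{8}$$

where the sum runs over the sides of all the maximal cubes.

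Let $bv+\{0,\dots,b-1\}^k$ be maximal, and put $r=|v|$. This cube lies in $S$ and its parent does not, so

$$br+k(b-1)\le s<br+k(2b-1).$$

For a given $b$, this leaves at most $k$ values of $r$. For a given $r$, there are $\binom{r+k-1}{k-1}$ vectors $v$. The left inequality gives $b(r+i)\le s+i$ for $1\le i\le k-1$, whence

$$b^{k-1}\binom{r+k-1}{k-1}\le\binom{s+k-1}{k-1}=\frac{kL}{s+k}.$$

Finally $b\le s$, so $b$ takes at most $1+\log_2s$ values. Substitution into (8) gives (7).

Since $0\in A$, we have $W_A\ge1$. By (ii), $F$ has no real zeros other than the $z_i$. Interpolation is property (iii).

Let a positive measure $\eta$ have the moments of $\xi$. Then $\int F\,d\eta=0$, so $\eta$ is concentrated on the $z_i$. Its weights are $\int I_i\,d\eta=\int I_i\,d\xi$. This proves I.

If the moments of $\eta$ are close enough to those of $\xi$, then $\int R_i\,d\eta>0$ for all the polynomials in (6). Hence $\eta(U_i)>0$ for every $i$. This proves II.

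An invertible affine change of variables preserves $P_s$ and moves all the $z_i$ into the interior of $X$. ∎

*Remark.* For large $s$, the polynomial $F$ is not a sum of squares. Indeed, let $s=2d$, and suppose that a nonzero $g\in P_d$ vanishes at all the $z_i$. Then so does every member of $gP_d$, and

$$L-n\ge\binom{d+k}{k}\ge2^{-k}L. \tag{9}$$

This contradicts (7) when $\epsilon_k(2d)<2^{-k}$. The same count applies asymptotically to odd $s$. It also explains why zero sets of sums of squares cannot give the fraction one in any fixed dimension.

## APPROXIMATE OPTIMAL DESIGNS

We use the following assumptions.

(a) The set $X\subset R^k$ is compact and has interior points, and $k\ge3$.

(b) The components of $f$ are continuous and linearly independent on $X$.

(c) The criterion $\Psi$ is differentiable and strictly convex on positive definite matrices. It tends to $+\infty$ at singular matrices and equals $+\infty$ there.

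The D- and A-criteria satisfy (c). We call the constraints in (1) *strictly feasible* if some design with a nonsingular information matrix satisfies all of them strictly.

**THEOREM 2.** *Let (a) and (b) hold.*

*I. Let $f$ be a basis of $P_d$, where $\epsilon_k(2d)<2^{-k}$, and let (c) hold. There is a single strictly feasible constraint, with $\varphi\in P_{2d}$, for which problem (1) has a unique solution, and this solution has at least*

$$(1-\epsilon_k(2d))\binom{2d+k}{k}=(2^k-o(1))\,m\qquad(d\to\infty)$$

*supporting points. The same lower bound holds for every optimal design when $\varphi$ is replaced by a continuous function sufficiently close to it in the uniform norm on $X$.*

*II. Let $\epsilon_k(s)<1$. For any model $f$ there are $l=\binom{s+k}{k}$ strictly feasible constraints, with $\varphi_\alpha\in P_s$, under which every feasible design has at least $(1-\epsilon_k(s))\,l$ supporting points.*

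*Proof.* I. Take $F$ and $z_1,\dots,z_n$ from Theorem 1 with $s=2d$. By (9), no nonzero member of $P_d$ vanishes at all the $z_i$. Thus every design with positive weights on them has a nonsingular information matrix.

The entries of $ff^T$ span $P_{2d}$, so different weights give different matrices. By strict convexity, at most one design minimizes $\Psi$ among the designs on these points. Choose $\xi$ with positive weights so that it is not such a minimizer. Put

$$\psi(x,\xi)=\operatorname{tr}\left\{\nabla\Psi[M(\xi)]\left(f(x)f^T(x)-M(\xi)\right)\right\},\qquad \varphi(x)=F(x)-\psi(x,\xi).$$

Then $\varphi\in P_{2d}$ and $\int\varphi\,d\xi=0$. For any feasible $\eta$, convexity gives

$$\Psi[M(\eta)]-\Psi[M(\xi)]\ge\int\psi(x,\xi)\,d\eta=\int F\,d\eta-\int\varphi\,d\eta\ge0.$$

The first inequality is strict unless $M(\eta)=M(\xi)$, and in that case Theorem 1 gives $\eta=\xi$. So $\xi$ is the unique solution.

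The numbers $\psi(z_i,\xi)$ have mean zero under $\xi$. They are not all zero, by the choice of $\xi$. Hence $\varphi(z_j)<0$ for some $j$, and $\xi_0=(\xi+\delta_{z_j})/2$ shows strict feasibility.

Now let $\varphi_r\to\varphi$ uniformly, and let $\eta_r$ be optimal for $\varphi_r$. For each $\lambda\in(0,1)$, the design $(1-\lambda)\xi+\lambda\xi_0$ is feasible for all large $r$. Consequently $\limsup_r\Psi[M(\eta_r)]\le\Psi[M(\xi)]$.

Every weak limit point of $\eta_r$ is feasible for $\varphi$. It is optimal because $\Psi$ is lower semicontinuous, and so it equals $\xi$. The moments of $\eta_r$ therefore tend to those of $\xi$, and Theorem 1.II applies.

II. Take $\xi$ from Theorem 1 and put $g_u=x^u-\int x^u\,d\xi$ for $0<|u|\le s$. Impose the $L$ constraints

$$\int g_u\,d\eta\le\delta\quad(0<|u|\le s),\qquad -\int\sum_ug_u\,d\eta\le\delta,$$

where $\delta>0$. A mixture of $\xi$ with a small amount of a nonsingular design shows strict feasibility. The constraints imply $|\int g_u\,d\eta|\le L\delta$ for every $u$. For small $\delta$, Theorem 1.II gives the result. ∎

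*Remark.* The function $q=\psi+u\varphi$ of Gaivoronski and Fedorov (1984), with multiplier $u=1$, is here the polynomial $F$. For the D-criterion, the constraint in part I has the positive cost $\zeta=F+f^TM^{-1}(\xi)f$ and the budget $c=m$.

A *positive cubature formula of degree $s$* for a measure is a finitely supported positive measure with the same integrals over $P_s$. Its nodes may lie anywhere in $R^k$.

**THEOREM 3.** *Let $k\ge3$.*

*I. If (a) holds and $\epsilon_k(s)<1$, there is a smooth positive weight function on $X$, depending on $s$, for which every positive cubature formula of degree $s$ has at least $(1-\epsilon_k(s))\binom{s+k}{k}$ nodes.*

*II. There is one positive probability density on $R^k$, with all moments finite, for which every positive cubature formula of degree $s$ has at least $(1-o(1))\binom{s+k}{k}$ nodes as $s\to\infty$.*

*Proof.* I. Replace each atom of $\xi$ by a sufficiently narrow normal density restricted to $X$, and apply Theorem 1.II.

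II. Consider the layers $S_j=\{u\in Z_+^k: j^2<|u|\le(j+1)^2\}$. Let $b$ be the largest power of two not exceeding $\sqrt j$. The dyadic cubes of side $b$ contained in $S_j$ cover all $u$ with $j^2+kb<|u|\le(j+1)^2-kb$. By Lemma 3, for all $j$ from some $j_0\ge1$ onward, a subset of $S_j$ containing an even vector carries

$$n_j=(1-O(j^{-1/2}))\,|S_j|$$

points.

Lemma 4 supplies balls $U_{ji}$ and polynomials $R_{ji}\in P(S_j)$, for $i\le n_j$. Replacing atoms by narrow normal densities, we obtain a measure $\nu_j$ with $\int R_{ji}\,d\nu_j>0$ for all $i$. Scale the polynomials so that these integrals equal one.

For numbers $r_j>1$ to be chosen, define

$$\tau_{j_0}=\lambda_{j_0}=1,\qquad \tau_j=r_j\tau_{j-1},\qquad \lambda_j=r_j^{-j^2-1/2}\lambda_{j-1}.$$

Let $\mu_p$ be $\lambda_p$ times the image of $\nu_p$ under $x\mapsto\tau_px$. Put $\tilde R_{ji}(x)=R_{ji}(x/\tau_j)/\lambda_j$, so that $\int\tilde R_{ji}\,d\mu_j=1$.

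For any $q$,

$$\frac{\lambda_p\tau_p^q}{\lambda_{p-1}\tau_{p-1}^q}=r_p^{\,q-p^2-1/2}.$$

If $q$ is an integer with $j^2<q\le(j+1)^2$, this exponent is at least $1/2$ for $p\le j$ and at most $-1/2$ for $p>j$. Multiplying these ratios gives $\lambda_p\tau_p^q/(\lambda_j\tau_j^q)\le r_{\max(p,j)}^{-1/2}$ for $p\ne j$. Therefore

$$\left|\int\tilde R_{ji}\,d\mu_p\right|\le C_{pj}\,r_{\max(p,j)}^{-1/2}\qquad(p\ne j), \tag{10}$$

where $C_{pj}$ does not depend on the numbers $r$.

Choose $r_J$ successively, for $J>j_0$, so large that:

- the right side of (10) is at most $2^{-p-1}$ whenever $\max(p,j)=J$;
- the balls $\tau_JU_{Ji}$ miss all the balls $\tau_jU_{ji'}$ with $j<J$;
- the absolute moments of $\mu_J$ up to degree $J^2$ are at most $2^{-J}$.

The measure $\mu=\sum_p\mu_p$ has a positive density and finite moments, and $\int\tilde R_{ji}\,d\mu\ge1/2$ for all $j$ and $i$. Since $\tilde R_{ji}\le0$ outside $\tau_jU_{ji}$, a positive formula of degree $s$ has a node in this ball whenever $(j+1)^2\le s$. It thus has at least

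$$\sum_{j\ge j_0,\ (j+1)^2\le s}n_j=(1-o(1))L$$

nodes. Normalizing $\mu$ completes the proof. ∎

Lemma 2 places points at widely different scales, and the tolerance in Theorem 1.II depends on the degree. The next example has evenly spread points, an explicit cost, and a tolerance independent of the degree.

*Example 1.* Let $X$ be the torus $R^k/2\pi Z^k$, with $k\ge3$. Let $f$ be an orthonormal basis of the trigonometric polynomials of order at most $d\ge1$ in each factor. Here $m=(2d+1)^k$. Without constraints, a regular grid of $m$ points is D-optimal. Put $h=2d$ and impose

$$\int T(h\theta)\,d\eta\le c,\qquad 0<c\le1. \tag{11}$$

Carathéodory's bound for this problem is $(4d+1)^k$. We show that *every D-optimal design under (11) has at least $(1-C\sqrt c)(4d)^k$ supporting points.* Throughout the example, $C$ denotes constants depending only on $k$.

Let $\xi$ be uniform on $Z_h$. We first prove, for the spectral norm and $\delta\le1$, that

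$$\|M(\eta)-M(\xi)\|\le\delta\quad\Longrightarrow\quad|\operatorname{supp}\eta|\ge(1-C\delta)(4d)^k. \tag{12}$$

In the basis of exponentials, the entries of an information matrix are Fourier coefficients of the design. For a $\Gamma$-invariant design, they vanish except at the frequencies $0$ and $hw$, where $w\in\{-1,1\}^k$. Each row then has at most one nonzero off-diagonal entry. Hence $\|M(\xi)\|\le2$ and $\|M(\eta)\|\le3$.

Any trigonometric polynomial $p$ of order at most $h$ in each factor is an orthogonal sum of $2^k$ terms $e^{idw\cdot\theta}p_w$, with $p_w$ of order at most $d$. It follows that

$$\left|\int p\,d(\eta-\xi)\right|\le C\delta\|p\|,\qquad \int|p|^2\,d\eta\le C\|p\|^2. \tag{13}$$

Let $z(\theta)$ be a nearest point of $Z_h$ in the maximum norm, and put $r(\theta)=h|\theta-z(\theta)|_\infty\le\pi$. Lemma 1.I and periodicity give $r^2\le CT(h\theta)$. By (13), $\int r^2\,d\eta\le C\delta$.

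We may assume that $\eta$ has finite support. Let $E\subset Z_h$ consist of the points that are not $z(\theta)$ for any supporting point $\theta$, and put $e=|E|/(4d)^k$. Let $g$ interpolate the indicator of $E$ as in Lemma 1. Then $\int g\,d\xi=e$ and $\|g\|^2\le14e$.

At supporting points, $g(z(\theta))=0$. Expand $g(z(\theta))$ in a Taylor series about $\theta$, and use (13) together with $\|\partial^\beta g\|\le h^{|\beta|}\|g\|$. This gives

$$\int|g|\,d\eta\le\sum_{\beta\ne0}\frac{\pi^{|\beta|-1}}{\beta!}\left(\int r^2\,d\eta\right)^{1/2}\left(\int|h^{-|\beta|}\partial^\beta g|^2\,d\eta\right)^{1/2}\le C\sqrt{\delta e}.$$

By (13) again, $e\le C\sqrt{\delta e}+C\delta\sqrt e$. Thus $e\le C\delta$, which proves (12).

Return to (11). A mixture of $\xi$ with the uniform distribution shows strict feasibility, and all D-optimal designs share one information matrix. The cost and the criterion are invariant under translations by $\Gamma$ and under the reflection $\theta\mapsto a/h-\theta$. Averaging gives an invariant optimal design $\eta_0$. By reflection symmetry,

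$$e^{-iw\cdot a/2}\int e^{ihw\cdot\theta}\,d\eta_0=\int\cos\big(w\cdot(h\theta-a/2)\big)\,d\eta_0,$$

and the same holds for $\xi$.

The last integrand equals $\cos(w\cdot a/2)$ on $Z_h$, and differs from this value by at most $kr(\theta)$ elsewhere. Since $\int r^2\,d\eta_0\le Cc$, we obtain $\|M(\eta_0)-M(\xi)\|\le C\sqrt c$. The assertion now follows from (12) when $C\sqrt c\le1$. Otherwise it is trivial, after enlarging the constant.

*Example 2.* Let $k=2$ and let $X$ be a triangle, as in experiments with three-component mixtures. We show that *every design has the same moments up to degree $s$ as a design with at most $3s^2/8+4s+4=(3/4+o(1))L$ points.* So Theorem 1 and Theorem 2.I have no analogue with fraction one for two factors. The argument adapts that of Riener and Schweighofer (2018) and di Dio and Schmüdgen (2018).

We use a consequence of the inequality of Petrovsky (1938); see Brugallé et al. (2019). A nonnegative ternary form of degree $2e$ with finitely many real projective zeros has at most $3e(e-1)/2+1$ of them.

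In barycentric coordinates, $P_s$ is the space of forms of degree $s$. From the given moment vector, subtract the largest multiple of the moments of a fixed point that leaves it in the moment cone. The remainder lies on the boundary of this closed cone. It is therefore represented by a measure on the zeros of a nonzero form $P\ge0$ on $X$.

Write $P=x^\beta G^2H$, where $H$ is square-free and is divisible by no coordinate. Put $g=\deg G$ and $e=\deg H\le s-2g$. The form $H$ is nonnegative on $X$. It has finitely many zeros on the sides. Its interior zeros are singular points of a reduced curve, so they too are finite in number. Each interior zero gives four projective zeros of $H(y_1^2,y_2^2,y_3^2)$. Hence there are at most $3e^2/8$ interior zeros.

By Carathéodory's theorem, the part of the measure on the sides can be replaced by $3(s+1)$ atoms. The part on $\{G=0\}$ can be replaced by $\binom{s+2}{2}-\binom{s-g+2}{2}$ atoms. Since $g\le s/2$, the total is at most

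$$1+3(s+1)+\tfrac38(s-2g)^2+\tfrac12g(2s-g+3)\le\tfrac38s^2+4s+4.$$

On a simplex, the worst-case fraction of Carathéodory's bound is thus asymptotically $1/2$ for one factor, at most $3/4$ for two, and $1$ for three or more. The exact fraction for two factors is not determined here.

## REFERENCES

Brugallé, E., A. Degtyarev, I. Itenberg, and F. Mangolte. 2019. Real Algebraic Curves with Large Finite Number of Real Points. European J. Math. 5:686-711.

de la Garza, A. 1954. Spacing of Information in Polynomial Regression. Ann. Math. Statist. 25:123-130.

Dette, H., X. Liu, and R.-X. Yue. 2022. Design Admissibility and de la Garza Phenomenon in Multifactor Experiments. Ann. Statist. 50:1247-1265.

Dette, H. and V.B. Melas. 2011. A Note on the de la Garza Phenomenon for Locally Optimal Designs. Ann. Statist. 39:1266-1281.

di Dio, P.J. and M. Kummer. 2021. The Multidimensional Truncated Moment Problem: Carathéodory Numbers from Hilbert Functions. Math. Ann. 380:267-291.

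di Dio, P.J. and K. Schmüdgen. 2018. The Multidimensional Truncated Moment Problem: Carathéodory Numbers. J. Math. Anal. Appl. 461:1606-1638.

Gaivoronski, A. and V. Fedorov. 1984. Design of Experiments under Constraints. WP-84-8. Laxenburg, Austria: International Institute for Applied Systems Analysis.

Kye, S.-H. 2015. Three-Qubit Entanglement Witnesses with the Full Spanning Properties. J. Phys. A 48:235303.

Petrovsky, I. 1938. On the Topology of Real Plane Algebraic Curves. Ann. of Math. 39:189-209.

Riener, C. and M. Schweighofer. 2018. Optimization Approaches to Quadrature: New Characterizations of Gaussian Quadrature on the Line and Quadrature with Few Nodes on Plane Algebraic Curves, on the Plane and in Higher Dimensions. J. Complexity 45:22-54.

Shustin, E. 1998. Gluing of Singular and Critical Points. Topology 37:195-217.

Shustin, E. and E. Westenberger. 2004. Projective Hypersurfaces with Many Singularities of Prescribed Types. J. London Math. Soc. 70:609-624.

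Tchakaloff, V. 1957. Formules de cubatures mécaniques à coefficients non négatifs. Bull. Sci. Math. 81:123-134.

Viro, O.Ya. 1984. Gluing of Plane Real Algebraic Curves and Constructions of Curves of Degrees 6 and 7. Lecture Notes in Mathematics 1060:187-200. Berlin: Springer.

Yang, M. 2010. On the de la Garza Phenomenon. Ann. Statist. 38:2499-2524.
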